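# Worst-Case Route Limits and an Order-Optimal Retraction for 3D Invariant-EKF SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Gaussian reported by an extended Kalman filter (EKF) for 3D point feature SLAM with the exact posterior of the landmarks relative to the robot. The noises are Gaussian, nondegenerate and of size $\sigma$. The route is any prescribed sequence of $n$ steps with bounded step length, sensing range and number of sightings per step, so the map may grow and loops may be closed in any pattern. For the right invariant EKF (RI-EKF), the expected total variation distance is $O(\sigma n^2)$. A single loop shows that the resulting limit $n\approx\sigma^{-1/2}$ is sharp, and that the Lie group exponential in the update causes it. Replacing one $3\times3$ matrix in that update gives a filter with the same Jacobians, complexity and invariance whose distance is $O(\sigma n^{3/2})$. The robocentric EKF obeys the same bound. In the worst case over routes, no algorithm that reports a Gaussian can improve the limit $n\approx\sigma^{-2/3}$, even with batch optimization. Below their respective limits, the three filters are asymptotically consistent and optimal.

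## I. Introduction

EKF based simultaneous localization and mapping (SLAM) is known to become overconfident [2], [3]. Castellanos et al. [4] observed that this limits the size of a usable map, and proposed working in the robot frame. Later work traced the failure to the linearization points [5] and to false information about the unobservable global frame [6].

Barrau and Bonnabel [7] removed this false information with an invariant EKF. Zhang et al. [1] analyzed its 3D form, RI-EKF, in a framework where a filter is specified by a retraction. They proved its invariance under stochastic rigid body transformations and argued that consistency is closely tied to this property. They also found that two retractions with the same Jacobians can perform very differently, and they asked when RI-EKF is sufficient in comparison with optimization based SLAM. Conditions for an EKF to preserve observability have since been given in [8]. These theorems concern invariance and the linearized model. They do not determine the law of the actual error.

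Other work reduces the error of an update by iteration [9], by equivariant output approximation [10], or by geometric corrections [11]. Small-noise optimality of the EKF is classical for a fixed system [12], but in SLAM the dimension and the conditioning both grow along the route. To our knowledge, no earlier result bounds the distance from EKF SLAM to the posterior uniformly over routes.

In this paper we determine how long a route may be, in the worst case, before this distance ceases to be small. For the prescribed routes and Gaussian noises of Section II, we prove the following.

1. RI-EKF approximates the posterior of the relative map on all routes of at most $n$ steps if and only if $n\ll\sigma^{-1/2}$.
2. A new retraction, with the same Jacobians and invariance, extends this range to $n\ll\sigma^{-2/3}$.
3. No algorithm with Gaussian output has a larger range.

Thus the paper's invariance property does not determine the range of a filter, and the group exponential is not the best retraction.

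The upper bounds track relative entropy along the filter, an idea used for discrete models by Boyen and Koller [13]. The new ingredient is an estimate, analogous to Korn's inequality in elasticity, for the effect of a rotation on a SLAM covariance matrix. It holds for every pattern of loop closures.

Section II states the model and Section III describes the filters. Section IV gives the upper bounds and Section V shows that the limits are sharp. Section VI concludes. The proofs are in the Appendix.

**Notations.** $S(a)b=a\times b$, $\exp(a)=e^{S(a)}$ and $J_l(a)=\int_0^1\exp(sa)\,ds$. A $3\times3$ matrix acts on a stacked vector block by block, and a 3-vector added to a stacked vector is added to every block. We write $\langle u,v\rangle_P=u^\top P^{-1}v$ and $|u|_P^2=\langle u,u\rangle_P$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the number $\kappa$ below.

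## II. Problem Statement

We use the models of [1]. The state is $X=(R,p,f^1,\dots,f^N)$, and

$$R_{k+1}=R_k\exp(w_k+\epsilon_k^w),\qquad p_{k+1}=p_k+R_k(v_k+\epsilon_k^v),$$

$$z_k^i=R_k^\top(f^i-p_k)+\xi_k^i,\qquad i\in O_k .$$

The noises $\epsilon_k=(\epsilon^w_k,\epsilon^v_k)\sim\mathcal N(0,\Phi_k)$ and $\xi_k^i\sim\mathcal N(0,\Psi_k^i)$ are independent. Data association is known. The robot starts at the known pose $(I,0)$ with an empty map.

Landmark $i$ enters at its first sighting $t_i$. Its first reading is treated as given, and

$$f^i=p_{t_i}+R_{t_i}(z^i_{t_i}-\xi^i_{t_i}).$$

This is the model behind the landmark initialization of [1], and it corresponds to a flat prior on $f^i$.

A *route* of $n$ steps consists of the odometry, the sets $O_0,\dots,O_n$, the noise covariances and the first readings. These are deterministic. The *data* are all the later readings.

Let $W_k$, $\bar p_k$, $\bar f^i$ be the values of $R_k$, $p_k$, $f^i$ when all noises vanish. Put $\bar x_k^i=\bar f^i-\bar p_k$ and $\bar v_k=W_kv_k$.

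**Definition 1.** Fix $\kappa\ge1$. A route is *admissible at noise level $\sigma$* if:

- (A1) $|v_k|\le\kappa$ and $|O_k|\le\kappa$ for all $k$;
- (A2) $|\bar x^i_k|\le\kappa$ whenever $i\in O_k$;
- (A3) all eigenvalues of $\Phi_k$ and $\Psi_k^i$ lie in $[\sigma^2/\kappa,\sigma^2]$.

No excitation or visibility condition is imposed. The number of landmarks may be of order $n$.

The *relative map* $x_k$ is the vector with blocks

$$x_k^i=W_kR_k^\top(f^i-p_k),\qquad t_i\le k.$$

It determines the state up to a rigid body transformation. The known rotation $W_k$ only simplifies formulas. From now on we also multiply $z_k^i$ and $\xi_k^i$ by $W_k$, which preserves (A3) and gives $z_k^i=x_k^i+\xi_k^i$.

Let $\pi_k$ be the conditional law of $x_k$ given the data up to time $k$. A filter with retraction $\oplus$ represents the state as $\hat X\oplus\mathbf e$, with $\mathbf e$ a centered Gaussian. Linearizing the relative map at $\mathbf e=0$ gives its reported Gaussian $\mathcal N(\hat x_k,P_k)$.

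**Definition 2.** For an algorithm that reports a Gaussian for the relative map,

$$\delta(\sigma,n)=\sup\ \mathbb E\,\mathrm{TV}\big(\pi_k,\mathcal N(\hat x_k,P_k)\big),$$

where the supremum is over all admissible routes with $k\le n$ steps.

## III. The Invariant EKF SLAM Algorithms

### A. The choice of $\oplus$

The general EKF of [1] computes its Jacobians in the coordinates $\mathbf e$, performs the usual Kalman steps, and applies the correction through $\oplus$. Write $\mathbf e=(\theta,e_p,e^1,\dots,e^N)$. For a smooth matrix function $J$ with $J(0)=I$, define

$$\hat X\oplus_J\mathbf e=\Big(\exp(\theta)\hat R,\ \ \hat p+J(\theta)(e_p+\theta\times\hat p),\ \ \big(\hat f^i+J(\theta)(e^i+\theta\times\hat f^i)\big)_i\Big).\tag{1}$$

Since $\exp(\theta)=I+J_l(\theta)S(\theta)$, the choice $J=J_l$ is the group exponential and gives **RI-EKF**.

We propose $J=\exp$ and call the result the *rotate-first* EKF (**RF-EKF**). It turns the robot frame first, and then applies the position corrections along the turned axes. The rest of the algorithm is unchanged.

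**Proposition 1.** RF-EKF has the same Jacobians as RI-EKF. Its output is invariant under stochastic rigid body transformations in the sense of [1, Definition 2].

*Proof.* See Appendix A.

We also use the robocentric filter (**RC-EKF**), by which we mean the ordinary additive EKF for $x_k$. It is the simplest form of the idea in [4].

### B. The filters in relative coordinates

The relative map evolves by

$$x_{k+1}=A_k(x_k-\bar v_k-b_k),\qquad A_k=W_{k+1}\exp(-w_k-\epsilon_k^w)W_k^\top,\tag{2}$$

where $b_k=W_k\epsilon^v_k$. Put $a_k=W_kJ_l(w_k)\epsilon_k^w$ and $B_k=A_k-I+S(a_k)$. By Duhamel's formula, the first two derivatives of the exponential on skew matrices have norm at most one. Hence

$$|a_k|\le|\epsilon_k|,\qquad\|A_k-I\|\le|\epsilon_k|,\qquad\|B_k\|\le|\epsilon_k|^2/2.\tag{3}$$

Define the matrix $G_k(y)$ by $G_k(y)\epsilon_k=-a_k\times y-b_k$.

**Lemma 1.** In RC-EKF, RI-EKF and RF-EKF, the pair $(\hat x,P)$ evolves as follows.

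1. *Propagation:* $\hat x^-=\hat x-\bar v$ and $P^-=P+G(\hat x^-)\Phi G(\hat x^-)^\top$.
2. *Kalman update:* let $H$ select the landmarks seen again, and put
$$\nu=z-H\hat x^-,\quad\Sigma=HP^-H^\top+\Psi,\quad K=P^-H^\top\Sigma^{-1},\quad\Delta=K\nu,\quad\tilde P=(I-KH)P^-.$$
3. *Retraction:* the pair becomes $\big(\hat x^-+\Delta+r,\ \exp(-\gamma)\tilde P\exp(\gamma)\big)$.
4. *Initialization:* an independent block $(z^i,\Psi^i)$ is appended for each new landmark.

For RC-EKF, $\gamma=0$ and $r=0$. For the other two filters,

$$r_{\rm RI}=(J_l(-\gamma)-I)\Delta,\qquad r_{\rm RF}=(\exp(-\gamma)-I+S(\gamma))\,\hat x^-.\tag{4}$$

Here $\gamma=L\nu$ is the orientation correction, and $L$ depends only on earlier data. The numbers $g_k^2=\operatorname{tr}(L_k\Sigma_kL_k^\top)$ satisfy, for all data,

$$\sum_{k=1}^ng_k^2\le3\sigma^2n.\tag{5}$$

*Proof.* See Appendix A.

### C. Discussion

Equation (4) shows why the retraction matters. When a loop of $n$ steps is closed, $\gamma$ is typically of size $\sigma n^{1/2}$ and $\Delta$ of size $\sigma n^{3/2}$. RI-EKF then misplaces the landmark it has just observed by about $|\gamma\times\Delta|/2$, which is of order $\sigma^2n^2$. This exceeds the sensor noise once $\sigma n^2$ is large. In RF-EKF the product of $\gamma$ and $\Delta$ is absent.

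RF-EKF also keeps a useful property of RI-EKF that additive robocentric updates lack. By (1), a correction that moves no landmark to first order moves no landmark at all.

## IV. Convergence to the Bayesian Posterior

**Theorem 1.** For the admissible routes of Definition 1, all $\sigma>0$ and all $n\ge1$,

$$\delta_{\rm RF}(\sigma,n)\le C\sigma n^{3/2},\qquad\delta_{\rm RC}(\sigma,n)\le C\sigma n^{3/2},\qquad\delta_{\rm RI}(\sigma,n)\le C\sigma n^2 .$$

*Proof.* See Appendices B–D.

The theorem concerns the joint law of all $3N$ coordinates. It therefore controls every confidence region for the relative map, including the one based on the normalized estimation error squared (NEES).

**Corollary 1.** Take one of the three filters and an admissible route of $n$ steps. Let $\delta$ be the corresponding bound in Theorem 1.

1. The law of the NEES $|x_n-\hat x_n|_{P_n}^2$ is within $\delta$ of $\chi^2_{3N}$ in total variation.
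2. For any estimator $\check x$ and any symmetric convex set $\mathcal B$, both depending measurably on the data,
$$\mathbb P(x_n-\check x\in\mathcal B)\le\mathbb P(x_n-\hat x_n\in\mathcal B)+2\delta.$$

*Proof.* Condition on the data and replace $\pi_n$ by $\mathcal N(\hat x_n,P_n)$. This changes each unconditional probability by at most $\delta$. After the replacement, the NEES is exactly $\chi^2_{3N}$. The second claim follows from Anderson's inequality [14]: among all translates of a symmetric convex set, the one centered at the mean has the largest Gaussian measure. ∎

In particular, $\check x$ may be the global optimum of the full batch problem.

## V. Limits of Consistency

Both scenarios below have $w_k=0$ and all noise covariances equal to $\sigma^2I$. There is one landmark, with first reading $z_0=0$. The routes are admissible for every $\kappa\ge1$.

### A. Scenario A: The robot closes a loop

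Let $\bar p_k=n\,\ell(k/n)$, where

$$\ell(s)=\tfrac1{2\pi}(\sin2\pi s,\ 1-\cos2\pi s,\ 0).$$

The landmark is seen at times $0$ and $n$ only.

**Theorem 2.** Consider the EKF with retraction (1), where $J(\theta)=I+\lambda S(\theta)+O(|\theta|^2)$ and $\lambda\ne1$. In Scenario A, let $n\to\infty$ with $\sigma n^{3/2}\to0$.

1. If $\liminf\sigma n^2>0$, then $\liminf\mathbb E\,\mathrm{TV}(\pi_n,\mathcal N(\hat x_n,P_n))>0$.
2. If $\sigma n^2\to\infty$, then $|\hat x_n-x_n|/\sigma\to\infty$ in probability.
3. If $\sigma n^2\to\infty$, then $|\hat x_n-x_n|^2_{P_n}\to\infty$ in probability.

Statements 1 and 2 also hold for the $\mathbb{SO}(3)$-EKF and the Pseudo-RI-EKF of [1].

*Proof.* See Appendix E.

RI-EKF has $\lambda=1/2$ and RF-EKF has $\lambda=1$. So on this loop, for $\sigma^{-1/2}\ll n\ll\sigma^{-2/3}$, RI-EKF is far less accurate than the raw reading $z_n$, while RF-EKF is asymptotically exact. Within the family (1), the first-order term of our choice of $J$ is forced.

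### B. Scenario B: The robot moves straight

Let $v_k=v=(1,0,0)$, and suppose the landmark is never seen again. There are no data, so the posterior is the law of the state. Exponential coordinates are known to describe such "banana" distributions well [15]. We show that from $n\approx\sigma^{-2/3}$ on, no smooth coordinates make this law Gaussian.

Let $Y_n$ be either the rescaled relative map $x_n/n$ or the rescaled state $(R_n,p_n/n,f^1/n)$. Its noise-free value does not depend on $n$. Call a retraction *unit-free* if a change of the length unit changes the error $X\ominus\hat X$ by an invertible linear map that does not depend on $X$. All retractions (1) are unit-free.

**Theorem 3.** In Scenario B, let $n\to\infty$ with $\sigma\sqrt n\to0$.

1. Suppose $\liminf\sigma n^{3/2}>0$. Let $\psi_n$ be coordinate maps that converge in $C^2$, near the noise-free value of $Y_n$, to a local diffeomorphism. Then
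$$\liminf_n\ \inf_{\mu,P}\ \mathrm{TV}\big(\operatorname{law}\psi_n(Y_n),\ \mathcal N(\mu,P)\big)>0.$$
2. Suppose $\sigma n^{3/2}\to\infty$. Then, for every smooth unit-free retraction, the full-state NEES of the general EKF tends to infinity in probability.

*Proof.* See Appendix F.

### C. Consistency and invariance

**Corollary 2.** Fix $\kappa$, and let $\sigma\to0$ with $n=n(\sigma)$.

1. $\delta_{\rm RI}\to0$ if and only if $\sigma n^2\to0$.
2. $\delta_{\rm RF}\to0$ if and only if $\sigma n^{3/2}\to0$. The same holds for $\delta_{\rm RC}$.
3. For any algorithm that reports a Gaussian for the relative map, $\delta\to0$ requires $\sigma n^{3/2}\to0$.

*Proof.* Sufficiency is Theorem 1. If $\sigma n^2\ge c>0$ along a subsequence, apply Theorem 2 to the loop of $\lfloor(c/\sigma)^{1/2}\rfloor$ steps. If $\sigma n^{3/2}\ge c$, apply Theorem 3, with $\psi_n$ the identity, to the straight route of $\lfloor(c/\sigma)^{2/3}\rfloor$ steps. ∎

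**Table I.** Worst-case limit on the route length.

| Algorithm | Invariant in the sense of [1] | Limit |
|---|---|---|
| RF-EKF, RC-EKF | Yes | $\sigma^{-2/3}$ |
| RI-EKF | Yes | $\sigma^{-1/2}$ |
| $\mathbb{SO}(3)$-EKF, Pseudo-RI-EKF | No | at most $\sigma^{-1/2}$ |
| Any algorithm with Gaussian output | – | at most $\sigma^{-2/3}$ |

**Remark 1.** These are worst-case limits, and the routes that attain them have sparse sightings. A filter may remain accurate much longer on a well-observed route. The table therefore does not conflict with the simulations of [1], in which RI-EKF outperformed a robocentric filter. We report no simulations here.

**Remark 2.** Theorem 3 limits Gaussian descriptions of the posterior. It does not exclude good point estimates, or conservative covariances, on longer routes.

## VI. Conclusion

For prescribed routes with bounded steps, range and sightings, and with nondegenerate Gaussian noise, the question in [1] of when RI-EKF is sufficient has a sharp worst-case answer. RI-EKF matches the posterior of the relative map on every route exactly when $n\ll\sigma^{-1/2}$. Changing one matrix in its retraction extends this to $n\ll\sigma^{-2/3}$, which is the largest range available to any algorithm with Gaussian output. Sharp bounds for individual routes, routes chosen by feedback, and bearing-only sensors are left for future work.

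## Appendix

### A. Proofs of Proposition 1 and Lemma 1

The derivative of (1) at $\mathbf e=0$ does not depend on $J$, so neither do the Jacobians.

For a rigid transformation $\mathcal T=(\bar R,\bar T)$, let $Q_{\mathcal T}$ be the linear map

$$\theta\mapsto\bar R\theta,\qquad e_p\mapsto\bar Re_p+\bar T\times\bar R\theta,\qquad e^i\mapsto\bar Re^i+\bar T\times\bar R\theta.$$

Under $\mathcal T$ and $Q_{\mathcal T}$, the vector $e^i+\theta\times\hat f^i$ becomes $\bar R(e^i+\theta\times\hat f^i)$, and likewise for the robot position. Since $\exp(\bar R\theta)=\bar R\exp(\theta)\bar R^\top$, we obtain

$$\mathcal T(\hat X)\oplus Q_{\mathcal T}\mathbf e=\mathcal T(\hat X\oplus\mathbf e).$$

The invariance proof for RI-EKF in [1, Appendix D] uses only this identity and the Jacobians. This proves Proposition 1.

For Lemma 1, put $U=W\hat R^\top$, $\gamma=U\theta$ and $\Delta^i=U(e^i-e_p)$. If $\hat X$ has relative map $\hat x$, then by (1) the relative map of $\hat X\oplus_J\mathbf e$ is

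$$\exp(-\gamma)\hat x+\exp(-\gamma)J(\gamma)(\Delta+\gamma\times\hat x).\tag{6}$$

Its linear part is $\Delta$, so $P$ is the covariance of $\Delta$. The motion and observation models depend on the state only through $x$, as far as $x$ and $z$ are concerned. The chain rule therefore gives steps 1 and 2.

For $J=\exp$, expression (6) gives $r_{\rm RF}$ directly. For $J=J_l$, use $\exp(-\gamma)J_l(\gamma)=J_l(-\gamma)$ and $\exp(-\gamma)+J_l(-\gamma)S(\gamma)=I$. The correction replaces $U$ by $\exp(-\gamma)U$, which rotates $\tilde P$ as stated. A new landmark has $\Delta^i=-\xi^i$, which gives step 4.

Finally, the state Jacobian of the propagation is the identity [1, (4)]. The trace of the orientation block of the full covariance starts at zero. It grows by at most $3\sigma^2$ in each propagation and falls by $g_k^2$ in update $k$. It stays nonnegative, which proves (5). ∎

### B. A Korn-type estimate

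In Appendices B–D we fix an admissible route of $n$ steps. We assume $\sigma^2n^3\le1$, since otherwise Theorem 1 is trivial. Unprimed filter quantities belong to RC-EKF.

Let $n_i$ be the total number of sightings of landmark $i$, so that $N\le\sum_in_i\lesssim n$. Define

$$\|u\|_*^2=\sum_in_i|u^i|^2,\qquad\operatorname{tr}_*P=\sum_in_i\operatorname{tr}P^{ii}.$$

Missing blocks are taken to be zero. Put $d_k=\hat x_k-\bar x_k$. Let $\tau$ be the first $k$ with $\|d_k\|_*^2>n$, and $\tau=\infty$ if there is none.

We use the Euclidean norm $[\![\cdot]\!]_k$ defined by

$$[\![u]\!]_k^2=\sigma^{-2}\min_{c_0,\dots,c_k\in\mathbb R^3,\ c_k=0}\Big(\sum_{t<k}|c_t-c_{t+1}|^2+\sum_{t\le k}\sum_{i\in O_t}|u^i+c_t|^2\Big).\tag{7}$$

For every $3\times3$ matrix $M$,

$$[\![Mu]\!]_k\le\|M\|\,[\![u]\!]_k,\qquad[\![u]\!]_k\le\|u\|_*/\sigma,\qquad[\![\bar x_k]\!]_k\lesssim\sqrt n/\sigma.\tag{8}$$

These follow by using $Mc_t$, $c_t=0$ and $c_t=\bar p_k-\bar p_t$ in (7), respectively. Write $\mathcal E_k(P)$ for the mean of $[\![e]\!]_k^2$ when $e\sim\mathcal N(0,P)$.

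**Lemma 2.** For all data and all $k\le\min(\tau,n)$:

- (a) $P_k$ is invertible and $|u|_{P_k}\lesssim[\![u]\!]_k$;
- (b) $\mathcal E_k(P_k)\lesssim n^2$;
- (c) $\sum_{t=1}^k\mathcal E_t(P_t^-)\lesssim n^3$;
- (d) $\operatorname{tr}_*P_k+\sum_{t=1}^k\operatorname{tr}_*(P_t^--\tilde P_t)\lesssim\sigma^2n^4$.

Consequently, for every $3\times3$ matrix $M$,

$$\|P_k^{-1/2}MP_k^{1/2}\|_F\lesssim n\|M\|.\tag{9}$$

Statements (a) and (9) also hold for $\tilde P_k$, which is a direct summand of $P_k$.

*Proof.* Fix the data and put $y_j=\hat x_{j+1}^-$, so that $y^i_j=\bar x^i_{j+1}+d^i_j$ for $t_i\le j$. The filter's covariances are the Kalman covariances of the auxiliary linear system

$$e_{t_i}^i=-\xi_{t_i}^i,\qquad e_{j+1}^i=e_j^i-a_j\times y_j^i-b_j,\tag{10}$$

whose outputs are $e_t^i+\xi_t^i$ for $i\in O_t$ and $t>t_i$. Let $\omega$ collect its noises up to time $k$. This vector has $O(n)$ coordinates. Expectations in this proof refer to $\omega$.

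*(a)* The number $|u|^2_{P_k}$ is the least squared Mahalanobis norm of a noise vector that produces zero outputs and $e_k=u$. Given $(c_t)$ with $c_k=0$, choose

$$\epsilon^w_t=0,\qquad b_t=c_t-c_{t+1},\qquad\xi_t^i=-(u^i+c_t).$$

Then $e_t^i=u^i+c_t$ and all outputs vanish. Thus every $u$ is attainable, and (A3) gives the bound.

*(b)* Condition on all outputs before time $k$ being zero, or on all outputs up to time $k$ being zero. In either case $\omega$ is a centered Gaussian with covariance at most $\sigma^2I$. Choose

$$c_t=\sum_{j=t}^{k-1}\big(b_j+a_j\times(\bar p_t-\bar p_{j+1})\big).$$

For $t<k$ and $i\in O_t$, equation (10) gives

$$c_t-c_{t+1}=b_t-\sum_{j=t}^{k-1}a_j\times\bar v_t,\qquad e_k^i+c_t=-\xi_t^i-\sum_{j=t}^{k-1}a_j\times(\bar x_t^i+d_j^i).$$

For fixed vectors $u_j$, the covariance bound implies $\mathbb E|\sum_ja_j\times u_j|^2\le2\sigma^2\sum_j|u_j|^2$. By (A1) and (A2), the terms of (7) with $t<k$ therefore have total mean at most

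$$C\Big(n^2+\sum_{j<k}\|d_j\|_*^2\Big)\lesssim n^2.$$

The terms with $t=k$ are $\sigma^{-2}\sum_{i\in O_k}|e_k^i|^2$. Under the second conditioning, $e_k^i=-\xi_k^i$ for these $i$, which proves (b). Under the first conditioning we obtain

$$\mathcal E_k(P_k^-)\lesssim n^2+\sigma^{-2}\operatorname{tr}(H_kP_k^-H_k^\top).\tag{11}$$

*(c)* Now leave $\omega$ unconditioned, and put $\varphi_j=a_0+\dots+a_{j-1}$. For $i\in O_t$ and $t\le k$, summation by parts gives

$$\sum_{j=t_i}^{t-1}a_j\times\bar x_{j+1}^i=\varphi_t\times\bar x_t^i-\varphi_{t_i}\times\bar x_{t_i}^i+\sum_{j=t_i}^{t-1}\varphi_j\times\bar v_j.$$

Also $\sum_{j<k}|d_j^i|^2\le n^2$. By (10) and Cauchy–Schwarz, the linear function $e_t^i(\omega)$ satisfies, for every $\omega$,

$$|e_t^i(\omega)|^2\lesssim q(\omega):=n^2|\omega|^2+n\sum_{j\le k}|\varphi_j|^2.$$

The quadratic form $q$ does not depend on $i$ or $t$, and $\mathbb Eq(\omega)\lesssim\sigma^2n^3$.

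Let $\omega_t$ be the conditional mean of $\omega$ given the outputs up to time $t$. The Kalman correction of block $i$ at time $t$ is $e_t^i(\omega_t-\omega_{t-1})$. Martingale increments are orthogonal, so

$$\sum_{t\le k}\operatorname{tr}\big(H_t(P_t^--\tilde P_t)H_t^\top\big)\lesssim\sum_{t\le k}\mathbb Eq(\omega_t-\omega_{t-1})\le\mathbb Eq(\omega)\lesssim\sigma^2n^3.$$

Since $H_t\tilde P_tH_t^\top\preceq\sigma^2I$, summing (11) proves (c).

*(d)* By telescoping, the left side equals the total $\operatorname{tr}_*$ added by initialization and propagation. Initialization adds $O(\sigma^2n)$ in all. Propagation $j<k$ adds at most $C\sigma^2(n+\|y_j\|_*^2)$, which is $O(\sigma^2n^3)$ because $|\bar x_{j+1}^i|\lesssim n$.

Finally, the square of the left side of (9) is $\mathbb E|Me|_{P_k}^2$ for $e\sim\mathcal N(0,P_k)$. Apply (a), (8) and (b). ∎

### C. Proof of Theorem 1 for RC-EKF

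Put $D_k=\mathrm{KL}(\pi_k\,\|\,\mathcal N(\hat x_k,P_k))$, so that $D_0=0$.

We need two moment bounds. If a random vector $\zeta$ has relative entropy $D$ with respect to $\mathcal N(0,I)$, then for every matrix $T$,

$$|\mathbb E\zeta|^2\le2D,\qquad\mathbb E|T\zeta|^2\le(2+4D)\|T\|_F^2.\tag{12}$$

Both follow from the entropy inequality $\mathbb E\phi(\zeta)\le D+\log\int e^\phi\,d\mathcal N(0,I)$. Take $\phi$ linear for the first and $\phi=|T\zeta|^2/(4\|T\|_F^2)$ for the second.

*Propagation.* Fix $k<\min(\tau,n)$ and condition on the data up to time $k$. Drop the index $k$, and put $e=x-\hat x$, $y=\hat x-\bar v$ and $G=G(y)$. By (2),

$$x_{k+1}-y=(Ae+s)+G\epsilon,\qquad s=By-(A-I)b.$$

Since $y=\bar x+d-\bar v$, Lemma 2(a), (3) and (8) give

$$|s|_P\lesssim|\epsilon|^2\sqrt n/\sigma.$$

The noise $\epsilon$ is independent of $e$. For fixed $\epsilon$, the map $e\mapsto Ae+s$ preserves volume. Hence the relative entropy of $(Ae+s,\epsilon)$ with respect to $\mathcal N(0,P)\otimes\mathcal N(0,\Phi)$ equals

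$$D+\tfrac12\mathbb E\big(|Ae+s|_P^2-|e|_P^2\big).$$

The map $(u,\epsilon)\mapsto u+G\epsilon$ cannot increase relative entropy, and it sends this product Gaussian to $\mathcal N(0,P^-)$. Since $\mathbb E(A-I)=\mathbb EB$, the relative entropy $D^-$ after propagation satisfies

$$D^--D\le\mathbb E\langle e,(\mathbb EB)e\rangle_P+\langle\mathbb Ee,\mathbb Es\rangle_P+\tfrac12\mathbb E|(A-I)e+s|_P^2.$$

By (9) and (12), the three terms are at most

$$C\sigma^2n^{3/2}(1+D),\qquad C\sigma\sqrt{nD}\le D/n+C\sigma^2n^2,\qquad C\sigma^2n^2(1+D).$$

Using $\sigma^2n^3\le1$, we conclude that

$$D^-\le(1+C/n)D_k+C\sigma^2n^2.\tag{13}$$

*Update.* The filter uses the exact likelihood, because the observation is linear in $x$. The chain rule for relative entropy gives

$$D^-=I_{k+1}+\mathbb E[D_{k+1}\mid\text{data up to }k].$$

Here $I_{k+1}$ is the relative entropy of the conditional law of $\nu_{k+1}$ with respect to $\mathcal N(0,\Sigma_{k+1})$. Initialization has no effect, since it appends the same independent Gaussian to both laws.

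Let $F_k=\mathbb E\big(D_{k\wedge\tau}+\sum_{t\le k\wedge\tau}I_t\big)$. By (13), $F_{k+1}\le(1+C/n)F_k+C\sigma^2n^2$. Therefore

$$F_n\lesssim\sigma^2n^3.\tag{14}$$

*Removing the stopping time.* Let $\mathbb P$ be the true law of the data. Let $\mathbb Q$ be the law under which each $\nu_k$, given the earlier data, is exactly $\mathcal N(0,\Sigma_k)$.

Under $\mathbb Q$, the process $d_k$ is a martingale starting at zero, with increment covariances $P_k^--\tilde P_k$. Lemma 2(d) and Markov's inequality give

$$\mathbb Q(\tau\le n)\le n^{-1}\mathbb E_{\mathbb Q}\|d_{n\wedge\tau}\|_*^2\lesssim\sigma^2n^3.\tag{15}$$

On the data up to time $n\wedge\tau$, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\mathbb E\sum_{t\le n\wedge\tau}I_t\le F_n$. For any event $\mathcal A$ of the data, the event $\mathcal A\cup\{\tau\le n\}$ is determined by these stopped data. Pinsker's inequality gives

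$$\mathbb P(\mathcal A)\le\mathbb Q(\mathcal A)+\mathbb Q(\tau\le n)+\sqrt{F_n/2}.$$

Hence

$$\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim\sigma n^{3/2}.\tag{16}$$

A second use of Pinsker's inequality, together with (14)–(16), gives

$$\mathbb E\,\mathrm{TV}(\pi_n,\mathcal N(\hat x_n,P_n))\le\mathbb P(\tau\le n)+\sqrt{F_n/2}\lesssim\sigma n^{3/2}.\qquad∎$$

### D. Proof of Theorem 1 for RF-EKF and RI-EKF

Mark the invariant filter by primes. The quantities $\gamma$, $g$ and $r$ also refer to it. Put $\eta=\sigma n^{3/2}$ for RF-EKF and $\eta=\sigma n^2$ for RI-EKF. We may assume $\eta\le1$. By Appendix C and (16), it suffices to prove

$$\mathbb E_{\mathbb Q}\,\mathrm{TV}\big(\mathcal N(\hat x_n,P_n),\mathcal N(\hat x_n',P_n')\big)\lesssim\eta.\tag{17}$$

Define

$$\Omega(P,P')=2\,\mathrm{KL}\big(\mathcal N(0,P)\,\|\,\mathcal N(0,P')\big)=\sum_j(\mu_j-1-\log\mu_j),$$

where the $\mu_j$ are the eigenvalues of $P'^{-1/2}PP'^{-1/2}$. If $\Omega\lesssim1$, then, in any dimension,

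$$P\asymp P',\qquad\|P'^{-1/2}PP'^{-1/2}-I\|_F\lesssim1.\tag{18}$$

We track

$$V=2\,\Omega(P,P')+|m|_{P'}^2,\qquad m=\hat x-\hat x'.$$

Initially $V_0=0$. The factor 2 makes the Kalman update decrease $V$ by enough to absorb the first-order effect of the rotation.

Fix $k<\min(\tau,n)$ with $V_k\le1$. In Steps 1–4, $\mathbb E$ is conditional on the data up to time $k$, and the next reading has its law under $\mathbb Q$. We use the fact that all fixed moments of the norm of a Gaussian vector are comparable.

*Step 1: propagation.* The vector $m$ is unchanged and $P'$ increases. Also $(G-G')\epsilon=-a\times m$. Let $e\sim\mathcal N(0,P)$ be independent of $\epsilon$. Compare $(e-a\times m,\epsilon)$ with $\mathcal N(0,P')\otimes\mathcal N(0,\Phi)$, and apply the map $(u,\epsilon)\mapsto u+G'\epsilon$. This gives

$$\Omega(P^-,P'^-)\le\Omega(P,P')+\mathbb E|a\times m|_{P'}^2.$$

By (9) and (18), the last term is $O(\sigma^2n^2)$. Thus the propagated value satisfies

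$$V^-\le V_k+C\sigma^2n^2\lesssim1.$$

It follows that $P^-\asymp P'^-$, $\Sigma\asymp\Sigma'$ and $\tilde P\asymp\tilde P'$. Since $k+1\le\tau$, Lemma 2(a) and (9) hold for $\tilde P'$ as well.

*Step 2: Kalman update.* We have $\nu\sim\mathcal N(0,\Sigma)$ and $\nu'=\nu+Hm$. The difference of the updated means is $\tilde m=m_0+m_1$, where

$$m_0=(I-K'H)m,\qquad m_1=(K-K')\nu.$$

The chain rule for relative entropy gives

$$\Omega(P^-,P'^-)=\Omega(\Sigma,\Sigma')+\Omega(\tilde P,\tilde P')+\mathbb E|m_1|_{\tilde P'}^2.$$

The identity $I-K'H=\tilde P'(P'^-)^{-1}$ gives

$$|m_0|_{\tilde P'}^2=|m|_{P'^-}^2-|Hm|_{\Sigma'}^2.$$

Since $\mathbb Em_1=0$, the updated value $\tilde V$ satisfies

$$\mathbb E\tilde V\le V^--\beta,\qquad\beta:=\mathbb E|m_1|_{\tilde P'}^2+|Hm|_{\Sigma'}^2.\tag{19}$$

In particular $\beta$, $|m_0|_{\tilde P'}$ and $\Omega(\tilde P,\tilde P')$ are $O(1)$.

*Step 3: rotation of the covariance.* Write $g=g_{k+1}$. The vector $\gamma=L'(\nu+Hm)$ is Gaussian, with $|\mathbb E\gamma|\le g\sqrt\beta$ and $\mathbb E|\gamma|^2\lesssim g^2$. Put

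$$T=\exp(\gamma)-I,\qquad\hat T=\tilde P'^{-1/2}T\tilde P'^{1/2},\qquad\Pi=\tilde P'^{-1/2}\tilde P\tilde P'^{-1/2}.$$

Since $\|T\|\le|\gamma|$ and $\|T-S(\gamma)\|\le|\gamma|^2/2$, estimate (9) gives

$$\|\hat T\|_F\lesssim n|\gamma|,\qquad\|\mathbb E\hat T\|_F\lesssim n(g\sqrt\beta+g^2).\tag{20}$$

The rotation preserves $\det\tilde P'$ and replaces the norm $|u|_{\tilde P'}$ by $|u+Tu|_{\tilde P'}$. It therefore changes $\Omega$ by

$$2\operatorname{tr}\hat T+2\operatorname{tr}\big(\hat T(\Pi-I)\big)+\operatorname{tr}(\hat T\Pi\hat T^\top).$$

Here $\operatorname{tr}\hat T\le0$, because a rotation has trace at most 3. The matrix $\Pi$ does not depend on $\nu$.

With all products taken with respect to $\tilde P'$, the mean term of $V$ changes by

$$2\langle m_0,Tm_0\rangle+2\langle m_0,Tm_1\rangle+2\langle m_1,T\tilde m\rangle+|T\tilde m|^2.$$

Apply the second bound of (20) to $\operatorname{tr}(\hat T(\Pi-I))$ and to $\langle m_0,Tm_0\rangle$. Apply the first bound and Hölder's inequality to the remaining terms, using (18) and $\mathbb E|m_1|^2\le\beta$. The total expected change is at most

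$$Cng\sqrt\beta+Cn^2g^2\le\beta+Cn^2g^2.$$

By (19), the value $V^\circ$ after the rotation satisfies

$$\mathbb EV^\circ\le V_k+Cn^2(\sigma^2+g^2).\tag{21}$$

*Step 4: the shift $r$.* In the new norm, the shift has size $|\exp(\gamma)r|_{\tilde P'}\lesssim[\![r]\!]_{k+1}$. We bound its root mean square by a number $\rho_{k+1}$ determined by the data up to time $k$.

For RF-EKF, $\hat x'^-=\bar x_{k+1}+d_k-m$ on the existing landmarks. By Lemma 2(d),

$$\|m\|_*^2\le(\operatorname{tr}_*P_k)\,|m|_{P_k}^2\lesssim\sigma^2n^4\le n.$$

Hence (4) and (8) give $[\![r]\!]_{k+1}\lesssim|\gamma|^2\sqrt n/\sigma$. We may take $\rho_{k+1}=Cg^2\sqrt n/\sigma$.

For RI-EKF, (4) and (8) give $[\![r]\!]_{k+1}\le\frac12|\gamma|\,[\![\Delta']\!]_{k+1}$. The Gaussian vector $\Delta'=K'\nu'$ satisfies

$$\mathbb E\Delta'\Delta'^\top\preceq CK'\Sigma'K'^\top\preceq CP'^-\preceq CP^-.$$

We may take $\rho_{k+1}=Cg\,\mathcal E_{k+1}(P_{k+1}^-)^{1/2}$.

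For RF-EKF use (5). For RI-EKF use (5), Lemma 2(c) and Cauchy–Schwarz. In both cases, for all data,

$$\sum_{t\le n\wedge\tau}\rho_t\lesssim\eta.\tag{22}$$

Initialization leaves $V$ unchanged. Minkowski's inequality and (21) now give

$$\mathbb EV_{k+1}\le\big(\sqrt{\mathbb EV^\circ}+\rho_{k+1}\big)^2\le(1+\rho_{k+1}/\eta)(V_k+\alpha_{k+1}),\tag{23}$$

where $\alpha_t=Cn^2(\sigma^2+g_t^2)+\eta\rho_t$.

*Step 5: summation.* Let $\vartheta$ be the minimum of $n$, $\tau$ and the first $k$ with $V_k>1$. By (23), the process

$$V_k\prod_{t\le k}(1+\rho_t/\eta)^{-1}-\sum_{t\le k}\alpha_t,$$

stopped at $\vartheta$, is a $\mathbb Q$-supermartingale starting at zero. Up to time $\vartheta$, the product is bounded below by (22), and the sum is $O(\eta^2)$ by (5) and (22). Thus $\mathbb E_{\mathbb Q}V_\vartheta\lesssim\eta^2$.

If $\tau>n$, then either $V_\vartheta>1$ or $\vartheta=n$. In both cases the distance in (17) is at most $\sqrt{V_\vartheta}$, in the second case by Pinsker's inequality. Together with (15), this proves (17). ∎

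### E. Proof of Theorem 2

There is no update before time $n$, so the predicted state is $(I,0,0)$ and $\nu=z_n=x_n+\xi_n$. To first order in the noises, the orientation error is $\sum_ja_j$ and the relative map is

$$-\xi_0-\sum_jb_j-\sum_jS(\bar p_{j+1})a_j.$$

Put $\bar\ell=\int_0^1\ell\,ds\ne0$ and $M=\int_0^1S(\ell)S(\ell)^\top ds$. The matrix $M$ is positive definite, because the curve does not lie on a line. Riemann sums give

$$\Sigma=\sigma^2n^3(M+o(1)),\qquad\gamma=n^{-1}\big(S(\bar\ell)M^{-1}+o(1)\big)\nu,\qquad\Delta=\nu-\sigma^2\Sigma^{-1}\nu.$$

The quantities $\nu$, $\Sigma$, $\Delta$ and $\tilde P$ are the same as for RC-EKF. By (16), $\nu/(\sigma n^{3/2})$ converges in law to $Z\sim\mathcal N(0,M)$. In particular, $\gamma\to0$ in probability.

By (6), $\hat x_n=\exp(-\gamma)J(\gamma)\Delta$, and $\exp(-\gamma)J(\gamma)=I+(\lambda-1)S(\gamma)+O(|\gamma|^2)$. Therefore

$$\frac{\hat x_n-\Delta}{\sigma^2n^2}\ \Longrightarrow\ (\lambda-1)\,(\bar\ell\times M^{-1}Z)\times Z.\tag{24}$$

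For $Z\perp\bar\ell$, the double cross product equals $-(Z^\top M^{-1}Z)\bar\ell$. It is thus a nonzero polynomial in $Z$, and the limit in (24) is almost surely nonzero.

By Theorem 1, the expected distance from $\pi_n$ to $\mathcal N(\Delta,\tilde P)$ tends to zero. Also $\tilde P\preceq\sigma^2I$. Consider the half-space

$$\{x:(x-\hat x_n)^\top(\hat x_n-\Delta)\ge0\}.$$

Every Gaussian centered at $\hat x_n$ gives it mass at least $1/2$. Its mass under $\mathcal N(\Delta,\tilde P)$ is at most the standard normal tail at $|\hat x_n-\Delta|/\sigma$. Statement 1 now follows from (24).

Since $(\Delta-x_n)/\sigma$ is bounded in probability, (24) also gives statement 2. Statement 3 follows because $P_n$ is a rotation of $\tilde P$.

At the state $(I,0,0)$, the retractions of $\mathbb{SO}(3)$-EKF and Pseudo-RI-EKF coincide with (1) for $J=I$. These filters therefore produce the estimate with $\lambda=0$. The proofs of statements 1 and 2 used only the estimate. ∎

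### F. Proof of Theorem 3

Put $h=\sigma\sqrt n$. It suffices to consider subsequences along which $\sigma n^{3/2}\to\Lambda\in(0,\infty]$. Realize the angular noises so that $\sum_{j=k}^{n-1}a_j=h\,\mathsf B(1-k/n)$, where $\mathsf B$ is a standard Brownian motion in $\mathbb R^3$.

Let $Q_k=R_n^\top R_k$. Then $Q_k=Q_{k+1}\exp(-a_k)$, so

$$Q_k-I=-\sum_{j\ge k}Q_{j+1}S(a_j)+O\Big(\sum_j|a_j|^2\Big).$$

The terms of the first sum are orthogonal in $L^2$. Hence $Q_k-I=O(h)$ in $L^2$. Replacing $Q_{j+1}$ by $I$ and using orthogonality again gives, uniformly in $k$,

$$Q_k=I-hS\big(\mathsf B(1-k/n)\big)+O(h^2)\quad\text{in }L^2.\tag{25}$$

The motion model gives

$$\frac{x_n}n+v=-\frac1n\sum_{k<n}(Q_k-I)v+\zeta,\qquad\zeta=-\frac1n\Big(Q_0\xi_0+\sum_{k<n}Q_kb_k\Big).$$

By isotropy, $\zeta\sim\mathcal N(0,\sigma^2(n+1)n^{-2}I)$, independently of $\mathsf B$.

Use local coordinates $u=x_n/n+v$ for the relative map, or $u=(x_n/n+v,\ \log R_n,\ f^1/n)$ for the full state. By (25), $u/h$ converges in probability to a finite-dimensional linear functional $\mathcal L(\mathsf B)$. Since $|Q_kv|=1$, the first coordinate is exactly

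$$u_1=\frac1{2n}\sum_{k<n}|(Q_k-I)v|^2+\zeta_1.$$

Express $\psi_n$ in these coordinates, and let $\Theta_n$ be the first coordinate of

$$\psi_n'(0)^{-1}\big(\psi_n(u)-\psi_n(0)\big).$$

This is an affine function of $\psi_n(u)$. By $C^2$ convergence, $\Theta_n=u_1+q(u)+o(|u|^2)$ for a fixed quadratic form $q$. Consequently,

$$\frac{\Theta_n}{h^2}\ \Longrightarrow\ \Theta:=\frac12\int_0^1|\mathsf B(s)\times v|^2ds+q(\mathcal L(\mathsf B))+\frac{Z_0}\Lambda,$$

where $Z_0$ is an independent standard normal variable.

The integral is a trace-class quadratic form of infinite rank in the Gaussian process $\mathsf B$. The second term has finite rank and cannot cancel it. Diagonalizing their sum gives

$$\Theta=\sum_{j\ge1}\mu_jZ_j^2+Z_0/\Lambda,$$

with independent standard normal $Z_j$ and summable $\mu_j$, not all zero. Thus $\Theta$ has no atoms, and its fourth cumulant is $48\sum_j\mu_j^4>0$.

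Suppose the distance in statement 1 tended to zero along a subsequence. Then $\Theta_n/h^2$ would be at vanishing distance from a sequence of Gaussian laws. Its limit $\Theta$ would be Gaussian or constant, which contradicts the positive fourth cumulant. This proves statement 1.

For statement 2, take $\psi_n=\cdot\ominus(I,v,0)$. The retraction is unit-free, so $\Theta_n$ is a linear function of $X_n\ominus\hat X_n$. The filter makes no update, so its covariance is that of the first-order expansion of this error in the noises. The variance it assigns to $\Theta_n$ is therefore that of the first-order part of $u_1$, namely $\sigma^2(n+1)/n^2$. By Cauchy–Schwarz,

$$\mathrm{NEES}\ \ge\ \frac{n^2\,\Theta_n^2}{\sigma^2(n+1)}=\frac{\sigma^2n^4}{n+1}\Big(\frac{\Theta_n}{h^2}\Big)^2.$$

This tends to infinity in probability, because $\Theta\ne0$ almost surely. ∎

## References

[1] T. Zhang, K. Wu, J. Song, S. Huang and G. Dissanayake, "Convergence and consistency analysis for a 3D invariant-EKF SLAM," arXiv:1702.06680, 2017.

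[2] S. J. Julier and J. K. Uhlmann, "A counter example to the theory of simultaneous localization and map building," *Proc. IEEE ICRA*, 2001.

[3] T. Bailey, J. Nieto, J. Guivant, M. Stevens and E. Nebot, "Consistency of the EKF-SLAM algorithm," *Proc. IEEE/RSJ IROS*, 2006.

[4] J. A. Castellanos, J. Neira and J. D. Tardós, "Limits to the consistency of EKF-based SLAM," *IFAC Symposium on Intelligent Autonomous Vehicles*, 2004.

[5] S. Huang and G. Dissanayake, "Convergence and consistency analysis for extended Kalman filter based SLAM," *IEEE Trans. Robotics*, 2007.

[6] G. P. Huang, A. I. Mourikis and S. I. Roumeliotis, "Observability-based rules for designing consistent EKF SLAM estimators," *Int. J. Robotics Research*, 2010.

[7] A. Barrau and S. Bonnabel, "An EKF-SLAM algorithm with consistency properties," arXiv:1510.06263, 2015.

[8] Y. Song, L. Zhao and S. Huang, "Affine EKF: Exploring and utilizing sufficient and necessary conditions for observability maintenance to improve EKF consistency," arXiv:2412.10809, 2024.

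[9] S. Goffin, A. Barrau, S. Bonnabel, O. Brüls and P. Sacré, "Iterated invariant extended Kalman filter," arXiv:2404.10665, 2024.

[10] P. van Goor, T. Hamel and R. Mahony, "Equivariant filter (EqF)," *IEEE Trans. Automatic Control*, 2023.

[11] Y. Ge, P. van Goor and R. Mahony, "The geometry of extended Kalman filters on manifolds with affine connection," arXiv:2506.05728, 2025.

[12] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Applied Mathematics*, 1991.

[13] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," *Proc. UAI*, 1998.

[14] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[15] A. W. Long, K. C. Wolfe, M. J. Mashner and G. S. Chirikjian, "The banana distribution is Gaussian: A localization study with exponential coordinates," *Robotics: Science and Systems*, 2012.
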